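\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\mc}{\mathcal{M}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1}\par\smallskip}

\title{Sharp Lipschitz Bounds for Phase Retrieval\\ with Non-Euclidean Data Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns Lipschitz reconstruction of a vector, up to phase, from $m$
intensity measurements. Balan and Zou constructed a left inverse of the analysis
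map whose Lipschitz constant on $\ell_p^m$ is at most $8.25\,m^{|1/p-1/2|}$ times
the reciprocal of the lower Lipschitz bound. We give a formula for a left inverse
for which this factor is $(1+o(1))\sqrt{2N/\pi}$, where $N$ is the real dimension
of the signal space. It applies to every phase retrievable frame, every $m$, and
every norm on the data. The leading constant is sharp, and Gaussian frames attain
it in the $\ell_1$ norm. We also find the worst possible factor for each $\ell_p$
norm up to universal constants. For $m\geq 7N$ it is $N^{1/p-1/2}$ if $p\leq2$
and $\sqrt{\min(p,N,\log m)}$ if $p\geq2$.
\end{abstract}

\section{Introduction}\label{sec1}

Let $\fc=\{f_1,\ldots,f_m\}$ be a frame for a real or complex Hilbert space $H$
of dimension $n\geq2$. Put $\beta=1$ in the real case and $\beta=2$ in the
complex case, so that $N=\beta n$ is the real dimension of $H$. The measurements
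\[
\alpha(x)=\big(|\ip{x}{f_k}|^2\big)_{1\leq k\leq m}
\]
do not change when $x$ is multiplied by a unimodular scalar, so $\alpha$ is
defined on the quotient $\hat H$ of $H$ by these scalars. One calls $\fc$
\emph{phase retrievable} when $\alpha$ is injective on $\hat H$. A reconstruction
method is then a \emph{left inverse}: a map $\omega:\R^m\to\hat H$ with
$\omega(\alpha(x))=x$ for all $x$. If $a$ is the lower Lipschitz bound of
$\alpha$, no left inverse has Lipschitz constant below $1/a$. We call the factor
by which the best left inverse exceeds $1/a$ the \emph{loss}.

Balan and Zou \cite{BZ14,BZ16} proved that the loss is at most $4+3\sqrt2$ when
$\R^m$ has the Euclidean norm. They treat the other $\ell_p$ norms by comparison
with the Euclidean one, and the resulting bound on the loss grows like
$m^{|1/p-1/2|}$. Other norms do arise. In particular $\ell_1$ is the norm used
in the noise analysis of PhaseLift \cite{CL14}, and the sharp bi-Lipschitz
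bounds of $\alpha$ in $\ell_1$ have recently been found \cite{PHH25,SX26}. Those
results compare a noisy reconstruction with the true signal. They do not compare
the reconstructions from two noisy data vectors.

We show that for an arbitrary norm the loss is at most $(1+o(1))\sqrt{2N/\pi}$,
however large $m$ is, and that this is sharp. The same quantity is asymptotic to
the projection constant of $N$-dimensional Euclidean space \cite{Gru60,Rut65},
which is the worst loss in inverting \emph{linear} measurements (see also
\cite{Rie06}). Thus, to leading order, the missing phases add nothing to the
worst case. As a consequence we obtain the asymptotic value of the best Lipschitz
constant for Gaussian frames in $\ell_1$. We then replace $m^{|1/p-1/2|}$ by the
correct order for every $p$. Nothing new is claimed for $p=2$.

Our left inverse combines three known ideas: McShane's extension formula, the
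averaging of a support function that defines the Steiner point of a convex body
(for both see \cite{BL00}), and the leading eigenvector used in spectral
initialization \cite{NJS13}. The main task is to keep the spectral gap open on a
neighborhood of $\alpha(\hat H)$ so wide that cutting off outside it has a cost
of lower order. The lower bounds use Lindenstrauss's linearization method
\cite{Lin64}. The exponent $1/p-1/2$ occurs in Lewis's theorem on subspaces of
$L_p$ \cite{Lew78} and in the extension theorem of Marcus and Pisier for finite
sets \cite{MP84}. To obtain it here we combine a polynomial dimension count in
the manner of Barvinok \cite{Bar03}, Ball's Markov chain approach to extension
\cite{Bal92}, the forward and backward martingales used by Naor, Peres, Schramm
and Sheffield \cite{NPSS06}, and complex interpolation. The upper bounds
$\sqrt p$ and $\sqrt{\log m}$ follow directly from \cite{NPSS06} and \cite{BZ14}.

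Section \ref{sec2} fixes notation, states the results and describes the left
inverse. All proofs are in Section \ref{sec3}.

\section{Notation. Statement of the Results}\label{sec2}

Write $Sym(H)$ for the self-adjoint operators on $H$, $\norm{\cdot}_q$ for their
Schatten norms, and $xy^*$ for the operator $\ip{\cdot}{y}x$. We identify $\hat H$
with $S^{1,0}(H)=\{xx^*:x\in H\}$ and use the metrics
$d_q(x,y)=\norm{xx^*-yy^*}_q$, $1\leq q\leq\infty$. The differences $xx^*-yy^*$
form the closed cone $S^{1,1}(H)$ of operators with at most one positive and at
most one negative eigenvalue. In particular $2^{1/q-1}d_1\leq d_q\leq d_1$. For
$u,v$ in the unit sphere $\Sph$ of $H$ let
$\vartheta(u,v)=\sqrt{1-|\ip uv|^2}$. Then
\begin{equation}\label{eq:d1}
d_1(\sqrt{r_1}\,u,\sqrt{r_2}\,v)^2=(r_1-r_2)^2+4r_1r_2\,\vartheta(u,v)^2 .
\end{equation}

Let $X=(\R^m,\norm{\cdot}_X)$ be a normed space and let $\fc$ be phase
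retrievable. Define
\[
a_X=\inf_{xx^*\neq yy^*}\frac{\norm{\alpha(x)-\alpha(y)}_X}{d_1(x,y)},\qquad
L_{X,q}=\inf_\omega Lip\big(\omega:X\to(\hat H,d_q)\big),
\]
where $\omega$ runs over the left inverses, and put $\Lambda_{X,q}=a_XL_{X,q}$.
By compactness $a_X>0$, and clearly $\Lambda_{X,q}\geq2^{1/q-1}$. The loss
discussed above is $\Lambda_{X,1}$. When $X=\ell_p^m$ we write $a_p$, $L_{p,q}$
and $\Lambda_{p,q}$; the constant $a_0$ of \cite{BZ14} is $a_2^2$. The letters
$C,C_1,c_0$ denote positive universal constants, and $C,c_0$ may change from
line to line.

The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2.4 and Lemma 2.5]{BZ14}}]\label{th:BZ}
There is a retraction $\Pi:Sym(H)\to S^{1,0}(H)$ that is
$(3+2\sqrt2)$-Lipschitz in the Frobenius norm. Every phase retrievable frame
satisfies
\[
L_{p,q}\leq\frac{4+3\sqrt2}{a_2}\max(1,m^{\frac12-\frac1p}),
\qquad\mbox{and hence}\qquad
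\Lambda_{p,q}\leq(4+3\sqrt2)\,m^{|\frac1p-\frac12|}.
\]
\end{theorem}

Our main result removes the dependence on $m$ and allows any norm.

\begin{theorem}\label{th:main}
For every phase retrievable frame and every norm $\norm{\cdot}_X$ on $\R^m$, the
map $\omega$ defined by (\ref{eq:omega}) below is a left inverse of $\alpha$, and
for all $1\leq q\leq\infty$ and $c,c'\in\R^m$,
\begin{equation}\label{eq:main}
d_q(\omega(c),\omega(c'))\leq\frac1{a_X}
\left(2^{\frac1q-1}\sqrt{\frac{2N}{\pi}}+C(N\log N)^{1/4}\right)\norm{c-c'}_X .
\end{equation}
\end{theorem}

The leading term is sharp for each $q$, and familiar frames attain it. Let $g$
be a standard real or complex Gaussian vector in $H$, normalized by $\E gg^*=I$.

\begin{theorem}\label{th:sharp}
Let $1\leq q\leq\infty$.

1. Let $f_1,\ldots,f_m$ be independent copies of $g$, with $n\to\infty$ and
$m/n\to\infty$. Then, in probability,
\[
\frac{\Lambda_{1,q}}{\sqrt{2N/\pi}}\longrightarrow2^{\frac1q-1},\qquad
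\frac{m}{\sqrt n}\,L_{1,q}\longrightarrow2^{\frac1q-1}\cdot
\begin{cases}\sqrt{\pi/2}&\mbox{for real }H,\\
4/\sqrt\pi&\mbox{for complex }H.\end{cases}
\]

2. If $\fc\subset\Sph$ is an $\eta$-net of $\Sph$ with $\eta<1/2$, then $\fc$ is
phase retrievable and
$\Lambda_{\infty,q}\geq(1-2\eta)\,2^{1/q-1}\sqrt{2(N-\beta)/\pi}$.
\end{theorem}

For the whole scale of $\ell_p$ norms we determine the order of the worst loss,
though not its leading constant.

\begin{theorem}\label{th:lp}
Let $1\leq p,q\leq\infty$ and set
\[
\Theta_p(n,m)=\begin{cases}n^{\frac1p-\frac12}&\mbox{for }1\leq p<2,\\
\sqrt{\min(p,n,\log m)}&\mbox{for }2\leq p\leq\infty.\end{cases}
\]
Every phase retrievable frame satisfies $\Lambda_{p,q}\leq C\,\Theta_p(n,m)$.
For every $m\geq7n$ there is a phase retrievable frame of $m$ vectors with
$\Lambda_{p,q}\geq c_0\,\Theta_p(n,m)$.
\end{theorem}

The left inverse rests on a spectral estimate that does not involve the frame,
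so we state it separately. Let $\zeta$ be a coordinate of $g$ and put
$\gamma=\E|\zeta|$. This is $\sqrt{2/\pi}$ in the real case and $\sqrt\pi/2$ in
the complex case. Set
\[
\mu=\E|\zeta|^3-\E|\zeta|=\gamma/\beta>0.4,\qquad
\mc(h)=\E\big[h(g)(gg^*-I)\big]\in Sym(H)
\]
for square integrable $h:H\to\R$.

\begin{lemma}\label{lem:gap}
There is a universal constant $C_1\geq1$ with the following property. Let
$u_0\in\Sph$ and $t\geq0$, let $U$ be a nonempty subset of
$\{u\in\Sph:\vartheta(u,u_0)\leq t\}$, and let $\psi:U\to[0,t]$ be any function.
Then $h(g)=\sup_{u\in U}\{|\ip gu|-\norm g\psi(u)\}$ satisfies
\[
\norm{\mc(h)-\mu\,u_0u_0^*}_\infty\leq C_1t\sqrt{\log N}.
\]
\end{lemma}

We now define $\omega$. Rescale the norm so that $a_X=1$, and fix
\[
\eps=\frac14\Big(\frac{\log N}{N}\Big)^{1/4},\qquad
R=\frac{50C_1\sqrt{\log N}}{\eps},\qquad
\chi(s)=\Big(\frac12+\eps\Big)s+2s^2 .
\]
For $c\in X$ let
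\[
r(c)=\min_{x\in H}\big\{\norm x^2+\norm{c-\alpha(x)}_X\big\},\qquad
\delta(c)=\min_{x\in H}\norm{c-\alpha(x)}_X .
\]
The first function estimates the energy of the signal and the second measures
the misfit. On the open set $\Omega=\{c:R\delta(c)<r(c)\}$ put
\[
s_c(u)=\frac{1}{r(c)}\min_{\lambda\geq0}\norm{c-\alpha(\lambda u)}_X,\qquad
h_c(g)=\max_{u\in\Sph}\big\{|\ip gu|-\norm g\,\chi(s_c(u))\big\}.
\]
We shall see that the largest eigenvalue of $\mc(h_c)$ is simple. If $P(c)$ is
the orthogonal projection onto its eigenspace, then
\begin{equation}\label{eq:omega}
\omega(c)=\begin{cases}\big(r(c)-R\delta(c)\big)P(c)&\mbox{for }c\in\Omega,\\
0&\mbox{for }c\notin\Omega.\end{cases}
\end{equation}
The formula involves nonconvex optimization, and we do not claim that it can be
evaluated efficiently.

\begin{example}
Take a Gaussian frame with $m/n\to\infty$ and the $\ell_1$ norm. Since
$a_2=O(\sqrt m)$ in probability, the bound on $L_{1,1}$ in Theorem \ref{th:BZ} is
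at least of order $1/\sqrt m$. The true value has order $\sqrt n/m$. In contrast,
any minimizer $y$ of $\norm{c-\alpha(y)}_1$ satisfies
$d_1(x,y)\leq2\norm{c-\alpha(x)}_1/a_1$, and $a_1$ has order $m$. So stability
between two noisy data vectors costs a factor of order $\sqrt n$ more than
stability around the true signal, for every reconstruction method.
\end{example}

\begin{remark}
The order $\sqrt n$ alone can be obtained from known tools. Embed $S^{1,0}(H)$
in a Euclidean space of dimension $O(n)$ by a restricted isometry \cite{CP11},
extend coordinate by coordinate, and return by Kirszbraun's theorem and $\Pi$.
That route does not give the sharp constant.
\end{remark}

\begin{remark}
The proof of Theorem \ref{th:main} uses only that $\alpha$ is a continuous map
into a normed space with $a_X>0$. Hence $(\hat H,d_1)$ is a
$(1+o(1))\sqrt{2N/\pi}$-Lipschitz retract of every metric space that contains it.
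\end{remark}

\section{Proofs of the Results}\label{sec3}

The spectral estimate comes first.

\pf{Lemma \ref{lem:gap}}

We have $\mc(1)=0$. Computing in an orthonormal basis that contains $u_0$ gives
$\mc(|\ip{\cdot}{u_0}|)=\mu u_0u_0^*$. The variance of $|\zeta|^2$ is $2/\beta$,
so the Cauchy--Schwarz inequality gives
$\norm{\mc(\varphi)}_\infty\leq\sqrt2\norm\varphi_{L^2}$ for every $\varphi$. It
therefore suffices to show that $h-|\ip{\cdot}{u_0}|$ is within
$Ct\sqrt{\log N}$ of a constant in $L^2$.

For $u\in U$ let $\tilde u$ be a unimodular multiple of $u$ with
$\ip{\tilde u}{u_0}\geq0$. Then $\norm{\tilde u-u_0}\leq\sqrt2\,t$, so the
function
\[
\varphi(g)=\sup_{u\in U}\big\{\re\ip{g}{\tilde u-u_0}-\norm g\psi(u)\big\}
\]
is $3t$-Lipschitz. With $z$ running over the unimodular scalars,
$h(g)=\sup_z\{\re\ip{zg}{u_0}+\varphi(zg)\}$. Consequently
\[
\big|h(g)-|\ip g{u_0}|-\E\varphi\big|\leq\sup_zY_z,\qquad
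Y_z=|\varphi(zg)-\E\varphi|.
\]
Each $zg$ has the law of $g$, so Gaussian concentration gives
$\mathbb P(Y_z>3t\lambda)\leq2e^{-\lambda^2/2}$. By the union bound, the maximum
of at most $N$ of the $Y_z$ has $L^2$ norm at most $Ct\sqrt{\log N}$. This
settles the real case, where $z=\pm1$. In the complex case
\[
\sup_zY_z\leq\max_{z^N=1}Y_z+\frac{3\pi t}{N}\norm g,
\]
and the last term has $L^2$ norm at most $3\pi t$. Q.E.D.

\pf{Theorem \ref{th:main}}

Assume $a_X=1$. The function $x\mapsto\norm{c-\alpha(x)}_X$ is continuous and
tends to infinity with $\norm x$. Thus the minima in the construction are
attained and $s_c$ is continuous. The functions $r$ and $\delta$ are
$1$-Lipschitz. Since $|\norm x^2-\norm y^2|\leq d_1(x,y)$, we have
$r(\alpha(x))=\norm x^2$.

\medskip\noindent\emph{Step 1. Directions with small misfit are close.}
Fix $c\in\Omega$ and write $r=r(c)$. For $u_1,u_2\in\Sph$ put $s_i=s_c(u_i)$,
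$S=s_1+s_2$ and $\vartheta=\vartheta(u_1,u_2)$. We claim that
\begin{equation}\label{eq:angle}
\vartheta\leq S\qquad\mbox{and}\qquad
\vartheta\leq\chi(s_1)+\chi(s_2)-\eps S .
\end{equation}
Choose $r_i\geq0$ with $\norm{c-\alpha(\sqrt{r_i}u_i)}_X=rs_i$. Then
$|r_i-r|\leq rs_i$ and $d_1(\sqrt{r_1}u_1,\sqrt{r_2}u_2)\leq rS$. By
(\ref{eq:d1}) and the triangle inequality,
\[
2r\vartheta=d_1(\sqrt r\,u_1,\sqrt r\,u_2)\leq2rS,
\]
which is the first claim. Equation (\ref{eq:d1}) also gives
$2r(1-S)\vartheta\leq2\sqrt{r_1r_2}\,\vartheta\leq rS$. Hence
$\vartheta\leq S/2+S\vartheta\leq S/2+2s_1^2+2s_2^2$, which is the second claim.

\medskip\noindent\emph{Step 2. The spectral gap.}
Let $u_0$ minimize $s_c$, and put
\[
s_0=s_c(u_0)=\frac{\delta(c)}{r(c)},\qquad\nu=Rs_0\in[0,1),\qquad
t=\frac{2s_0}{\eps}=\frac{\nu}{25C_1\sqrt{\log N}}\leq\frac{\nu}{20}.
\]
These three numbers depend continuously on $c\in\Omega$. Since $\eps\leq1/4$, we
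have $s_0\leq t$, and $\chi(s)\leq s$ for $0\leq s\leq t$.

Let $g\neq0$, let $u$ attain the maximum that defines $h_c(g)$, and put
$s=s_c(u)$. Decomposing $u$ along $u_0$ and $u_0^\perp$ shows that
$|\ip gu|\leq|\ip g{u_0}|+\norm g\vartheta(u,u_0)$. Comparing $u$ with $u_0$ and
using (\ref{eq:angle}), we get
\[
\chi(s)-\chi(s_0)\leq\vartheta(u,u_0)\leq\chi(s)+\chi(s_0)-\eps(s+s_0).
\]
Thus every maximizer satisfies
\begin{equation}\label{eq:local}
s_c(u)+s_0\leq2\chi(s_0)/\eps\leq t .
\end{equation}
On the set $U$ of unit vectors satisfying $s_c(u)+s_0\leq t$ we have
$\vartheta(u,u_0)\leq t$ by (\ref{eq:angle}), and $\chi(s_c(u))\leq t$. So Lemma
\ref{lem:gap} applies, and $M(c)=\mc(h_c)$ satisfies
\begin{equation}\label{eq:close}
\norm{M(c)-\mu u_0u_0^*}_\infty\leq\nu/25 .
\end{equation}
By Weyl's inequality its two largest eigenvalues obey
\begin{equation}\label{eq:gap}
\lambda_1-\lambda_2\geq\mu-2\nu/25\geq\mu(1-\nu/2)>0 .
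\end{equation}
Hence $\omega$ is well defined.

If $c=\alpha(x)$ with $x\neq0$, then $c\in\Omega$, $\nu=0$, and we may take
$u_0=x/\norm x$. By (\ref{eq:close}), $\omega(c)=xx^*$. Also
$\alpha(0)\notin\Omega$. Thus $\omega$ is a left inverse.

\medskip\noindent\emph{Step 3. The derivative of $M$.}
Let $c,c'\in\Omega$, let $g\neq0$, let $u$ be a maximizer for $h_c(g)$, and put
$s=s_c(u)$. By (\ref{eq:local}), $s\leq t(c)$. The numerator and the denominator
of $s_c(u)$ are $1$-Lipschitz in $c$, so
\[
s_{c'}(u)\leq s+b,\qquad b=\frac{1+t(c)}{r(c')}\norm{c-c'}_X .
\]
Using $u$ as a competitor for $h_{c'}(g)$ gives
\[
h_c(g)-h_{c'}(g)\leq\norm g\big(\chi(s+b)-\chi(s)\big)
\leq\norm g\Big(\frac12+\eps+4t(c)+2b\Big)b .
\]
The same holds with $c$ and $c'$ exchanged. It follows that $M$ is locally
Lipschitz on $\Omega$. Moreover, as $c'\to c$ and uniformly in $g$,
\[
|h_c(g)-h_{c'}(g)|\leq(\Gamma+o(1))\norm g\norm{c-c'}_X,\qquad
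\Gamma=\frac{(1+2\eps)(1+\nu/2)}{2r(c)} .
\]
Here we used $(1+2\eps+8t)(1+t)\leq(1+2\eps)(1+10t)$ and $10t\leq\nu/2$.

Let $c$ move at unit speed along a segment contained in $\Omega$. A dot denotes
the derivative, which exists almost everywhere. For orthonormal $e,v\in H$ the
identity term in $\mc$ does not contribute to $\ip{Me}{v}$, so
\[
\re\ip{\dot Me}{v}\leq\Gamma\,\E\big[\norm g\,|\re(\bar\zeta_1\zeta_2)|\big],
\qquad\zeta_1=\ip ge,\quad\zeta_2=\ip gv .
\]
Conditioning on $\zeta_1$ gives
$\E|\re(\bar\zeta_1\zeta_2)|=\gamma\sqrt{2/(\pi\beta)}$. Because $\norm g$ is
independent of $g/\norm g$, inserting the factor $\norm g$ multiplies this
expectation by
\[
\frac{\E\norm g^3}{\E\norm g^2}\leq
\Big(\frac{\E\norm g^4}{\E\norm g^2}\Big)^{1/2}=\sqrt{n+2/\beta}.
\]
Recalling that $\mu=\gamma/\beta$, we obtain for every unit vector $e$
\begin{equation}\label{eq:off}
\norm{(I-ee^*)\dot Me}\leq\Gamma\mu K,\qquad K=\sqrt{2(N+2)/\pi}.
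\end{equation}

\medskip\noindent\emph{Step 4. The Lipschitz constant.}
The projection $P=ee^*$ belongs to a simple eigenvalue, so it is a smooth
function of $M$. First order perturbation theory gives
\[
\dot P=we^*+ew^*,\qquad
w=\big((\lambda_1I-M)|_{e^\perp}\big)^{-1}(I-ee^*)\dot Me .
\]
Since $w\perp e$, we have $\norm{\dot P}_q=2^{1/q}\norm w$. Let
$\rho=\max(r-R\delta,0)$. This function is $(1+R)$-Lipschitz on $X$ and equals
$r(1-\nu)$ on $\Omega$. By (\ref{eq:gap}) and (\ref{eq:off}),
\[
\rho\norm{\dot P}_q\leq2^{\frac1q-1}(1+2\eps)K\,
\frac{(1-\nu)(1+\nu/2)}{1-\nu/2}\leq2^{\frac1q-1}(1+2\eps)K .
\]
Therefore, on every segment contained in $\Omega$, the map $\omega=\rho P$ has
Lipschitz constant at most
\begin{equation}\label{eq:final}
2^{\frac1q-1}(1+2\eps)K+1+R .
\end{equation}
If the segment $[c,c']$ is not contained in $\Omega$, then $\rho$ vanishes at
one of its points, and
$\norm{\omega(c)-\omega(c')}_q\leq\rho(c)+\rho(c')\leq(1+R)\norm{c-c'}_X$. So
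(\ref{eq:final}) is a global Lipschitz constant. Both $\eps K$ and $R$ are at
most $C(N\log N)^{1/4}$, and $K\leq\sqrt{2N/\pi}+1$. This proves
(\ref{eq:main}). Q.E.D.

\bigskip
The lower bounds come from a reduction to a linear problem. Fix $e\in\Sph$ and a
real subspace $E\subset e^\perp$ of dimension $D$, with inner product
$\re\ip{\cdot}{\cdot}$. Let $P_E$ be the real orthogonal projection onto $E$.
Define $\Phi:E\to\R^m$ and $\phi_k\in E$ by
\[
(\Phi v)_k=\re\big(\ip v{f_k}\ip{f_k}e\big)=\re\ip v{\phi_k}.
\]
When $E=e^\perp$ we have $\norm{\phi_k}=|\ip{f_k}e|\,\norm{P_Ef_k}$.

\begin{lemma}\label{lem:lin}
If $\fc$ is phase retrievable, there is a real linear map $S:X\to E$ with
$S\Phi=I$ and $\norm S\leq2^{1-1/q}L_{X,q}$. Every linear $S$ with $S\Phi=I$
satisfies
\begin{equation}\label{eq:trace}
\norm S_{\ell_1\to E}\geq\frac{D}{\sum_k\norm{\phi_k}},\qquad
\norm S_{\ell_\infty\to E}\geq\frac{\sqrt{2D/\pi}}{\max_k\norm{\phi_k}} .
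\end{equation}
\end{lemma}

\pf{Lemma \ref{lem:lin}}

Let $\omega:X\to(S^{1,0}(H),\norm{\cdot}_q)$ be any $L$-Lipschitz left inverse.
Put $Q(T)=2P_E(Te)$. For a unit vector $v\in E$,
\[
\re\ip{Q(T)}v=\tr\big(T(ev^*+ve^*)\big)\leq2^{1-1/q}\norm T_q .
\]
Thus the maps $G_t(b)=t^{-1}Q(\omega(\alpha(e)+tb))$, $t>0$, are Lipschitz with
constant $L'=2^{1-1/q}L$, and they vanish at $0$. For $v\in E$ and $x=e+tv/2$ we
have $\alpha(x)=\alpha(e)+t\Phi v+O(t^2)$ and $Q(xx^*)=tv$. Hence
$G_t(\Phi v)\to v$ as $t\to0$. The Arzel\`a--Ascoli theorem yields an
$L'$-Lipschitz map $G:X\to E$ with $G\circ\Phi=I$.

Convolve $G$ with a smooth compactly supported probability density. The result
$\tilde G$ is smooth and $L'$-Lipschitz, and $\tilde G-G$ is bounded. Let $S_j$
be the average of the derivative $\tilde G'(\Phi v)$ over $v$ in a cube of side
$j$ in $E$. Then $\norm{S_j}\leq L'$. Integrating along lines parallel to the
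edges gives $S_j\Phi=I+O(1/j)$. Take a limit point as $j\to\infty$, and then
another as $L\downarrow L_{X,q}$.

For (\ref{eq:trace}), let $y_k\in E$ be the columns of $S$. Taking the trace of
$S\Phi=I$ gives $D\leq\sum_k\norm{y_k}\norm{\phi_k}$. Now use
$\norm S_{\ell_1\to E}=\max_k\norm{y_k}$ and
\[
\norm S_{\ell_\infty\to E}=\max_{v\in E,\ \norm v=1}\sum_k|\re\ip v{y_k}|
\geq\sqrt{\frac{2}{\pi D}}\sum_k\norm{y_k},
\]
where the inequality follows by averaging over $v$. Q.E.D.

\pf{Theorem \ref{th:sharp}}

In both parts we apply Lemma \ref{lem:lin} with $E=e^\perp$, so $D=\beta(n-1)$.

1. Here $o(1)$ denotes convergence to zero in probability. Let $b_1$ be the upper
Lipschitz constant of $\alpha:(\hat H,d_1)\to\ell_1^m$. We use the rank one case
of \cite[Theorem 1.2]{SX26} (see also \cite{PHH25}). It states that if
$0<\eta<1$ and $m\geq C\eta^{-2}n$, then with probability at least
$1-2e^{-c_0\eta^2m}$,
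\[
\frac{b_1}{a_1}\leq\frac{1+\eta}{1-\eta}\cdot
\begin{cases}\pi/2&\mbox{for real }H,\\2&\mbox{for complex }H.\end{cases}
\]
In particular $\fc$ is phase retrievable with probability tending to one. In
both cases the last constant is the reciprocal of $\gamma\sqrt{2/(\pi\beta)}$.
Since $b_1\geq\norm{\alpha(e)}_1=(1+o(1))m$, we get
\begin{equation}\label{eq:a1}
a_1\geq(1-o(1))\,m\gamma\sqrt{2/(\pi\beta)} .
\end{equation}
The variables $\norm{\phi_k}/\sqrt{n-1}$ are independent, with mean at most
$\gamma$ and second moment $1$. By Chebyshev's inequality,
$\sum_k\norm{\phi_k}\leq(1+o(1))\gamma m\sqrt n$. Lemma \ref{lem:lin} gives
\begin{equation}\label{eq:L1}
L_{1,q}\geq(1-o(1))\,2^{\frac1q-1}\frac{\beta\sqrt n}{\gamma m}.
\end{equation}
The product of the right sides of (\ref{eq:a1}) and (\ref{eq:L1}) is
$(1-o(1))2^{1/q-1}\sqrt{2N/\pi}$. This matches the upper bound for $a_1L_{1,q}$
in Theorem \ref{th:main}. Hence both inequalities are asymptotic equalities, and
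both limits follow.

2. For $T\in S^{1,1}(H)$ we have
$\max_k|\ip{Tf_k}{f_k}|\geq(1-2\eta)\norm T_\infty\geq\frac12(1-2\eta)\norm T_1$.
So $a_\infty\geq(1-2\eta)/2$. Also $\norm{\phi_k}\leq1/2$, because $f_k$ is a
unit vector. The second inequality in (\ref{eq:trace}) completes the proof.
Q.E.D.

\bigskip
For the range $1<p<2$ of Theorem \ref{th:lp} we need an extension lemma. Write
$p'=p/(p-1)$.

\begin{lemma}\label{lem:ext}
Let $1<p<2\leq\kappa<\infty$, and let $B$ be a real $J\times m$ matrix whose rows
have $\ell_{p'}$ norm at most $1$. Let $f$ map a nonempty set $A\subset\R^m$ into
a finite-dimensional Euclidean space, with
$\norm{f(c)-f(c')}\leq\norm{B(c-c')}_\kappa$ on $A$. Then $f$ extends to
$\ell_p^m$ with Lipschitz constant at most
$K_p=2J^{1/\kappa}(\kappa-1)^{1/p-1/2}$.
\end{lemma}

\pf{Lemma \ref{lem:ext}}

Let $V\subset\R^m$ be finite with $V_0=V\cap A\neq\emptyset$. Let $(Z_t)$ be a
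Markov chain on $V$ with symmetric, strictly positive transition probabilities
$w_{xy}$. Put $\tau=\min\{t\geq1:Z_t\in V_0\}$; this time has exponential tails.
Let $\mathbf E$ be the sum of the expectations over all starting points in $V_0$.
It gives a path $(Z_0,\ldots,Z_\tau)$ the weight $\prod_tw_{Z_tZ_{t+1}}$, so it is
invariant under reversal of paths.

For every $x\in V$ we have $\mathbf E\,\#\{t<\tau:Z_t=x\}=1$. This is clear for
$x\in V_0$. For $x\notin V_0$, reversing the path up to the visit identifies the
left side with the probability that the chain started at $x$ reaches $V_0$.
Consequently, for every function $\varphi$ on $V\times V$,
\begin{equation}\label{eq:kac}
\mathbf E\sum_{t<\tau}\varphi(Z_t,Z_{t+1})=\sum_{x,y}w_{xy}\varphi(x,y).
\end{equation}

\medskip\noindent\emph{Step 1. Sums along paths.}
Let $\theta(x,y)=-\theta(y,x)$ take values in a finite-dimensional complex
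$\ell_\kappa$ space, and put $\Sigma(\theta)=\sum_{t<\tau}\theta(Z_t,Z_{t+1})$.
We claim that
\begin{equation}\label{eq:path}
\mathbf E\norm{\Sigma(\theta)}_\kappa^2
\leq4(\kappa-1)\sum_{x,y}w_{xy}\norm{\theta(x,y)}_\kappa^2 .
\end{equation}
Set $b(x)=\sum_yw_{xy}\theta(x,y)$ for $x\notin V_0$, and $b=0$ on $V_0$. Let
$W=\sum_{t<\tau}(\theta(Z_t,Z_{t+1})-b(Z_t))$. By H\"older's inequality the
second derivative of $\norm{\cdot}_\kappa^2$ in direction $v$ is at most
$2(\kappa-1)\norm v_\kappa^2$. Hence
\[
\norm{u+v}_\kappa^2\leq\norm u_\kappa^2+l_u(v)+(\kappa-1)\norm v_\kappa^2,
\]
where $l_u$ is real linear and $l_0=0$. Apply this to the successive partial sums
of $W$. The first linear term vanishes because $l_0=0$. The later ones have mean
zero, because the increments are conditionally centered. By (\ref{eq:kac}),
\[
\mathbf E\norm W_\kappa^2\leq(\kappa-1)\sum_{x,y}w_{xy}
\norm{\theta(x,y)-b(x)}_\kappa^2 .
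\]
By Jensen's inequality this is at most the right side of (\ref{eq:path}). Now
$W=\Sigma(\theta)-\sum_{0<t<\tau}b(Z_t)$. Reversing the path changes the sign of
the first term and preserves the second. So $\Sigma(\theta)=(W-W')/2$, where $W'$
has the same distribution as $W$. This proves (\ref{eq:path}).

\medskip\noindent\emph{Step 2. Interpolation.}
Put $\mathcal E=\sum_{x,y}w_{xy}\norm{x-y}_p^2$. For $0\leq\re z\leq1$ and
$c\in\R^m$ define
\[
(B^z)_{jk}=\sgn(B_{jk})|B_{jk}|^{p'z/2},\qquad
(c^z)_k=\norm c_p\sgn(c_k)\Big(\frac{|c_k|}{\norm c_p}\Big)^{p(1-z/2)},
\]
with zero entries left equal to zero. The function $\theta^z(x,y)=(y-x)^z$ is
antisymmetric. Consider
\[
G(z)=\Sigma(B^z\theta^z)=B^z\Sigma(\theta^z),
\]
a bounded analytic function on the strip with values in
$L^2(\mathbf E;\ell_\kappa^J)$.

If $\re z=0$, then $\norm{c^z}_1=\norm c_p$ and
$\norm{B^z}_{1\to\kappa}\leq J^{1/\kappa}$. Applying (\ref{eq:path}) to
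$B^z\theta^z$ gives $\norm{G(z)}\leq2J^{1/\kappa}\sqrt{(\kappa-1)\mathcal E}$.
If $\re z=1$, then $\norm{c^z}_2=\norm c_p$ and
$\norm{B^z}_{2\to\kappa}\leq J^{1/\kappa}$. Applying (\ref{eq:path}) to
$\theta^z$, with exponent $2$, gives
$\norm{G(z)}\leq2J^{1/\kappa}\sqrt{\mathcal E}$. Since
$G(2/p')=B(Z_\tau-Z_0)$, the three lines theorem yields
\begin{equation}\label{eq:interp}
\mathbf E\norm{B(Z_\tau-Z_0)}_\kappa^2\leq K_p^2\,\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 3. Duality.}
Let $F$ equal $f$ on $V_0$ and be harmonic for the chain on $V\setminus V_0$.
The increments of $F(Z_t)$ up to time $\tau$ are orthogonal, since all but the
first are conditionally centered. By (\ref{eq:kac}) and (\ref{eq:interp}),
\begin{equation}\label{eq:energy}
\sum_{x,y}w_{xy}\norm{F(x)-F(y)}^2=\mathbf E\norm{f(Z_\tau)-f(Z_0)}^2
\leq K_p^2\,\mathcal E .
\end{equation}
Consider the arrays, indexed by unordered pairs of distinct points of $V$, that
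dominate $(\norm{F(x)-F(y)}^2)$ for some extension $F$ of $f|_{V_0}$ to $V$. They
form a closed convex set of nonnegative arrays. If $(K_p^2\norm{x-y}_p^2)$ were
outside this set, some nonnegative weights would separate it strictly from the
set. After a small perturbation and a rescaling, these weights would be the
off-diagonal entries of a transition matrix as above. This contradicts
(\ref{eq:energy}). So $f|_{V_0}$ has a $K_p$-Lipschitz extension to $V$.

Finally, let $V$ increase to a countable set that is dense in $\R^m$ and
contains a dense subset of $A$. A diagonal subsequence of the extensions
converges on that set, and the limit extends by continuity. Q.E.D.

\pf{Theorem \ref{th:lp}}

Since $d_1/2\leq d_q\leq d_1$, we may take $q=1$.

\medskip\noindent\emph{Upper bounds.}
Theorem \ref{th:main} gives $\Lambda_{p,1}\leq C\sqrt n$ for all $p$, which
settles $p=1$. For the other bounds define $f(\alpha(x))=a_p\,xx^*$ on
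$A=\alpha(\hat H)$. This map is $1$-Lipschitz from $\ell_p^m$ to $Sym(H)$ with
the Frobenius norm. If $F$ extends it to $\ell_p^m$, then $\Pi(F/a_p)$ is a left
inverse of $\alpha$. Hence $\Lambda_{p,1}\leq C\,Lip(F)$.

For $2\leq p<\infty$, \cite[Theorem 2.4]{NPSS06} states that Lipschitz maps from
subsets of $L_p$ into $L_2$ extend to $L_p$ with the constant multiplied by at
most $24\sqrt{p-1}$. So $\Lambda_{p,1}\leq C\sqrt p$. If
$p_0=2+\log m\leq p\leq\infty$, the $\ell_p$ and $\ell_{p_0}$ norms on $\R^m$
differ by a factor of at most $m^{1/p_0}<3$. So
$\Lambda_{p,1}\leq3\Lambda_{p_0,1}\leq C\sqrt{\log m}$.

For $1<p<2$ put $\kappa=4n$. To each $\xi$ in the unit ball of $\ell_{p'}^m$
associate
\[
Q_\xi(x,y)=\ip{\xi}{\alpha(x)-\alpha(y)}^\kappa .
\]
This is a polynomial of degree at most $2\kappa$ in $2N\leq\kappa$ real
variables. The span of these polynomials therefore has dimension
$J\leq\binom{3\kappa}{\kappa}\leq8^\kappa$. Choose $\xi_1,\ldots,\xi_J$ in the
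ball so that the determinant of $Q_{\xi_1},\ldots,Q_{\xi_J}$, in a fixed basis of
the span, has maximal modulus. By Cramer's rule, each $Q_\xi$ is a combination of
the $Q_{\xi_j}$ with coefficients in $[-1,1]$. Let $B$ have rows $\xi_j$. Taking
the supremum over $\xi$ gives
\[
\norm{c-c'}_p\leq\norm{B(c-c')}_\kappa\qquad(c,c'\in A).
\]
Lemma \ref{lem:ext} now extends $f$ with constant at most $16(4n)^{1/p-1/2}$.

\medskip\noindent\emph{Lower bounds.}
We first place an arbitrary linear problem inside a frame. Fix $e\in\Sph$, a
real subspace $E\subset e^\perp$ of dimension $D\geq1$, and vectors
$\phi_1,\ldots,\phi_l$ that span $E$, where $l\leq m-6n$. Put
\[
\Phi_0v=(\re\ip v{\phi_k})_{k\leq l},\qquad
\sigma=\min_{v\in E,\ \norm v=1}\norm{\Phi_0v}_p>0 .
\]
Let $\mathcal G$ consist of the vector $e$, a phase retrievable frame for
$e^\perp$ with at most $4(n-1)$ vectors \cite{BCE06}, and the vectors $e+y$,
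where $y$ runs through a basis of the real orthogonal complement of $E$ in
$e^\perp$. These are at most $6n$ vectors. Repeat $e$ until there are exactly
$m-l$.

Suppose $T\in S^{1,1}(H)$ and $\ip{Tf}f=0$ for all $f\in\mathcal G$. The
compression of $T$ to $e^\perp$ lies in $S^{1,1}(e^\perp)$, so it vanishes by
phase retrievability. Also $\ip{Te}e=0$. Hence $T=\frac12(ev^*+ve^*)$ with
$v\perp e$ and $\norm v=\norm T_1$. For $y\perp e$ we have
$\ip{T(e+y)}{e+y}=\re\ip vy$, so the vectors $e+y$ force $v\in E$.

Now let
\[
\fc_\lambda=\{e+\phi_1,\ldots,e+\phi_l\}\cup\lambda\mathcal G .
\]
We claim that $\liminf_{\lambda\to\infty}a_p(\fc_\lambda)\geq\sigma$. Choose
$T_\lambda\in S^{1,1}(H)$ of nuclear norm $1$ attaining $a_p(\fc_\lambda)$. Along
any sequence $\lambda\to\infty$ on which $a_p(\fc_\lambda)$ is bounded, every
limit point $T$ of $T_\lambda$ satisfies $\ip{Tf}f=0$ on $\mathcal G$. Its first
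$l$ measurements are therefore $\Phi_0v$ for a unit vector $v\in E$. This proves
the claim, and shows that $\fc_\lambda$ is phase retrievable for large $\lambda$.

For $\fc_\lambda$, the map $\Phi$ of Lemma \ref{lem:lin} is $(\Phi_0,0)$.
Restricting $S$ to the first $l$ coordinates gives, for large $\lambda$,
\begin{equation}\label{eq:transfer}
\Lambda_{p,1}(\fc_\lambda)\geq\frac\sigma2\,
\min_{S\Phi_0=I}\norm S_{\ell_p^l\to E}.
\end{equation}
It remains to choose $\Phi_0$. Note that $m-6n\geq m/7\geq n$, and that the
proof of (\ref{eq:trace}) applies to $\Phi_0$.

For $1\leq p<2$ take $D=\lfloor n/2\rfloor$ and $l=2D$. Kashin's theorem
\cite{Kas77} provides a linear isometry $\Phi_0:E\to\ell_2^l$ with
$\norm{\Phi_0v}_1\geq c_0\sqrt l\,\norm v$. By H\"older's inequality
$\sigma\geq c_0l^{1/p-1/2}$. Also $\sum_k\norm{\phi_k}\leq\sqrt{lD}$, so
(\ref{eq:trace}) gives
$\norm S_{\ell_p\to E}\geq\norm S_{\ell_1\to E}\geq1/\sqrt2$. Now
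(\ref{eq:transfer}) gives the required bound.

For $p\geq2$ take $D=\lfloor\min(p,n-1,\log_3(m/7))\rfloor$. If $D=0$, then
$m<21$ and the trivial bound $\Lambda_{p,1}\geq1$ suffices. Otherwise
$D\geq c_0\min(p,n,\log m)$. Let the $\phi_k$ form a maximal $1$-separated subset
of the unit sphere of $E$. Comparing volumes gives $l\leq3^D\leq m/7$, and
maximality gives $\sigma\geq1/2$. By (\ref{eq:trace}),
\[
\norm S_{\ell_p\to E}\geq l^{-1/p}\norm S_{\ell_\infty\to E}
\geq\frac13\sqrt{2D/\pi}.
\]
Together with (\ref{eq:transfer}) this completes the proof. Q.E.D.

\begin{thebibliography}{99}

\bibitem{BCE06} R.~Balan, P.~Casazza, D.~Edidin, \emph{On signal reconstruction
without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BZ14} R.~Balan, D.~Zou, \emph{Phase retrieval using Lipschitz continuous
maps}, arXiv:1403.2301 (2014).

\bibitem{BZ16} R.~Balan, D.~Zou, \emph{On Lipschitz analysis and Lipschitz
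synthesis for the phase retrieval problem}, Linear Algebra Appl. \textbf{496}
(2016), 152--181.

\bibitem{Bal92} K.~Ball, \emph{Markov chains, Riesz transforms and Lipschitz
maps}, Geom. Funct. Anal. \textbf{2} (1992), 137--172.

\bibitem{Bar03} A.~Barvinok, \emph{Approximating a norm by a polynomial}, in
Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer,
2003.

\bibitem{BL00} Y.~Benyamini, J.~Lindenstrauss, {\bf Geometric Nonlinear Functional
Analysis}, vol.~1, AMS Colloquium Publications 48, 2000.

\bibitem{CL14} E.~Cand\`es, X.~Li, \emph{Solving quadratic equations via PhaseLift
when there are about as many equations as unknowns}, Found. Comput. Math.
\textbf{14} (2014), 1017--1026.

\bibitem{CP11} E.~Cand\`es, Y.~Plan, \emph{Tight oracle inequalities for low-rank
matrix recovery from a minimal number of noisy random measurements}, IEEE Trans.
Inform. Theory \textbf{57} (2011), 2342--2359.

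\bibitem{Gru60} B.~Gr\"unbaum, \emph{Projection constants}, Trans. Amer. Math.
Soc. \textbf{95} (1960), 451--465.

\bibitem{Kas77} B.~S.~Kashin, \emph{Diameters of some finite-dimensional sets and
classes of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41} (1977),
334--351.

\bibitem{Lew78} D.~R.~Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia
Math. \textbf{63} (1978), 207--212.

\bibitem{Lin64} J.~Lindenstrauss, \emph{On nonlinear projections in Banach
spaces}, Michigan Math. J. \textbf{11} (1964), 263--287.

\bibitem{MP84} M.~B.~Marcus, G.~Pisier, \emph{Characterizations of almost surely
continuous $p$-stable random Fourier series and strongly stationary processes},
Acta Math. \textbf{152} (1984), 245--301.

\bibitem{NPSS06} A.~Naor, Y.~Peres, O.~Schramm, S.~Sheffield, \emph{Markov chains
in smooth Banach spaces and Gromov-hyperbolic metric spaces}, Duke Math. J.
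\textbf{134} (2006), 165--197; arXiv:math/0410422.

\bibitem{NJS13} P.~Netrapalli, P.~Jain, S.~Sanghavi, \emph{Phase retrieval using
alternating minimization}, Advances in Neural Information Processing Systems 26,
2013.

\bibitem{PHH25} H.~Peng, D.~Han, M.~Huang, \emph{The condition number in phase
retrieval from intensity measurements}, preprint (2025).

\bibitem{Rie06} M.~A.~Rieffel, \emph{Lipschitz extension constants equal
projection constants}, Contemp. Math. \textbf{414} (2006), 147--162.

\bibitem{Rut65} D.~Rutovitz, \emph{Some parameters associated with
finite-dimensional Banach spaces}, J. London Math. Soc. \textbf{40} (1965),
241--255.

\bibitem{SX26} M.~Sun, Z.~Xu, \emph{Optimal condition numbers for low-rank
positive semidefinite matrix sensing}, arXiv:2608.22418 (2026).

\end{thebibliography}
\end{document}
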